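\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,url}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}

\title{One Short Proof for Six Function-preserving\\ Transformer Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trained transformer can be enlarged without changing what it computes. Gesmundo and Maile (2023) established this for six dimensions of the architecture, with a separate block-matrix calculation for each.

We derive their six theorems, under the same initialization constraints, from one short argument. Once the output weights of all layers are stacked into a single matrix and two constants are absorbed into the parameters, the size of a transformer affects only the ranges of some sums. An expansion lengthens these sums, and every added term that the original computation meets has a zero factor.
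\end{abstract}

\section{Introduction}

Transformers \citep{vaswani} are expensive to train, so it is attractive to start a large model from a smaller one that already works. A \emph{function preserving} expansion does this with no loss: the large model initially agrees with the small one on every input.

\citet{gm} give such expansions for the MLP width, the number of heads, the value dimension, the key/query dimension, the hidden dimension and the depth. Each has its own theorem and proof. The longest proof, for the hidden dimension, is an induction that carries a block of zeros through normalization, attention, the MLP and both skip connections.

We show that these calculations are unnecessary. Five of the six transformations do the same thing to one matrix, which collects all the weights that write to the residual stream: four add zero rows and one adds zero columns. The sixth adds zero columns to the key matrices. It then suffices to write down the equations of the large model and delete the zero terms.

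Previous works verify expansions one module or one dimension at a time \citep{gm,lemon,msg}. Our starting point is instead the description of the residual stream as a sum, which we take from \citet{elhage}.

The contribution of this paper is the proof; the transformations and their function preservation are due to Gesmundo and Maile. The argument consists of 1) a rewriting of the architecture as sums, Equations \ref{eq:x}--\ref{eq:o}, and 2) the deletion of zero terms, Appendix \ref{app:joint}. Table \ref{table:summary} lists the six theorems as special cases.

\section{Transformer architecture formalization}
\label{sec:arch}

We use the architecture of \citet{gm}. An input $\mathrm{I}\in\mathbb{R}^{s\times h}$, with sequence length $s$ and hidden dimension $h$, is added to a positional embedding to give $\mathrm{I}_1=\mathrm{I}+\mathbf{P}$. The layers $n=1,\dots,N$ and the output are
\begin{equation}
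\mathrm{I}'_n=\mathrm{I}_n+\mathrm{MHA}_n(\mathrm{Norm}(\mathrm{I}_n)),\qquad
\mathrm{I}_{n+1}=\mathrm{I}'_n+\mathrm{MLP}_n(\mathrm{Norm}(\mathrm{I}'_n)),\qquad
\mathrm{O}=\mathrm{I}_{N+1}\underset{h\times o}{\W^{out}}.
\label{eq:layers}
\end{equation}
Each of the $2N$ \emph{components} (an MHA or an MLP) and each $\mathrm{Norm}$ has its own parameters:
\begin{align}
\mathrm{Norm}(\mathrm{X})_{ia}&=g_a\,\mathrm{X}_{ia}\Big/\sqrt{\tfrac1h\textstyle\sum_b \mathrm{X}_{ib}^2},\label{eq:norm}\\
\mathrm{MLP}(\mathrm{Z})&=\sigma\big(\mathrm{Z}\underset{h\times p}{\W^{l1}}+\one\underset{1\times p}{\mathbf{b}^{l1}}\big)\underset{p\times h}{\W^{l2}}+\one\underset{1\times h}{\mathbf{b}^{l2}},\label{eq:mlp}\\
\mathrm{MHA}(\mathrm{Z})&=[\mathrm{H}_1\cdots \mathrm{H}_E]\underset{Ev\times h}{\W^{O}},\qquad
\mathrm{H}_e=\mathrm{Softmax}\Big(\tfrac{1}{\sqrt k}\,\mathrm{Z}\underset{h\times k}{\W^Q_e}\big(\mathrm{Z}\underset{h\times k}{\W^K_e}\big)^{\!\top}\Big)\,\mathrm{Z}\underset{h\times v}{\W^V_e}.\label{eq:mha}
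\end{align}
Here $\one$ is the column of $s$ ones, $\mathrm{Softmax}$ acts on rows, and $\sigma$ is any entrywise function, such as ReLU or GELU. We set $0/0=0$, so that $\mathrm{Norm}$ sends a zero row to zero. The sizes $p,E$ may vary between layers, and $k,v$ between heads.

\paragraph{The write matrix.}
Fix the input. Stack $\mathrm{I}+\mathbf{P}$ and the matrices $\W^O,\W^{l2},\mathbf{b}^{l2}$ of all layers vertically into one \emph{write matrix} $W$ with $h$ columns. Each row $r$ of $W$ is added to the residual stream after being multiplied by a column $f_r\in\mathbb{R}^s$, its \emph{feature}:
\begin{itemize}
\item for a row of $\mathrm{I}+\mathbf{P}$ or $\mathbf{b}^{l2}$, the feature is a constant: a standard basis vector or $\one$, respectively;
\item for a row of $\W^{l2}$, it is the activation of a neuron, whose column of $\W^{l1}$ we call $(U_{ar})_a$ and whose bias we call $\beta_r$;
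\item for a row of $\W^O$, it is a column of a head $\mathrm{H}_e$, whose column of $\W^V_e$ we call $(U_{ar})_a$.
\end{itemize}

\paragraph{The architecture as sums.}
Label the heads $e$ and the components $t$ across the whole network, and let $t=out$ stand for the final projection. Write $r\prec t$ if row $r$ belongs to $\mathrm{I}+\mathbf{P}$ or to a component before $t$. Put
\[
\gamma^t=\sqrt h\,g^t,\qquad K^e=\W^K_e/\sqrt k,\qquad Q^e=\W^Q_e,
\]
where $g^t$ is the scaling vector of the $\mathrm{Norm}$ in front of $t$. Let $x^t_a\in\mathbb{R}^s$ be column $a$ of the stream arriving at $t$, and let $z^t_a$ be that column after normalization. Read column by column, Equations \ref{eq:layers}--\ref{eq:mha} say:
\begin{align}
x^t_a&=\sum_{r\prec t}W_{ra}\,f_r,\label{eq:x}\\
z^t_a&=\gamma^t_a\,x^t_a\Big/\sqrt{\textstyle\sum_b (x^t_b)^2}&&\text{(entrywise)},\label{eq:z}\\
f_r&=\sigma\Big(\beta_r\one+\sum_a U_{ar}\,z^t_a\Big)&&\text{($r$ a neuron of $t$)},\label{eq:neuron}\\
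f_r&=\mathrm{Softmax}\Big(\sum_{a,b,c}Q^e_{ac}K^e_{bc}\,z^t_a(z^t_b)^{\top}\Big)\sum_a U_{ar}\,z^t_a&&\text{($r$ a column of head $e$ of $t$)},\label{eq:head}\\
\mathrm{O}_{\cdot m}&=\sum_a \W^{out}_{am}\,x^{out}_a.\label{eq:o}
\end{align}
The sums run over rows $r$, hidden coordinates $a,b$, and key/query coordinates $c$. The sizes $p,E,v,k,h,N$ now occur only through the ranges of the indices.

\section{Function preserving transformations}

We define one transformation that may increase all six sizes at once, and then specialize it. A hat marks a quantity of the expanded model.

\begin{table}[t]\small
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{2.6cm}|p{2.9cm}|p{3.1cm}|p{1.9cm}|p{2.9cm}|}
\hline
Name & Transformation & Set to zero & These are & Conclusion\\ \hline
MLP expansion & $p\to\hat p$ & new rows of $\W^{l2}$ & new rows of $W$ & $\mathrm{MLP}$ is the same function\\ \hline
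Head addition & $E\to E+1$ & new rows of $\W^O$ & new rows of $W$ & $\mathrm{MHA}$ is the same function\\ \hline
Heads expansion & $v\to\hat v$ & new rows in each head's block of $\W^O$ & new rows of $W$ & $\mathrm{MHA}$ is the same function\\ \hline
Attention expansion & $k\to\hat k$; old $\W^K_e$ times $(\hat k/k)^{1/2}$ & new columns of $\W^K_e$ & new columns of $K^e$ & each $\mathrm{H}_e$ is the same function\\ \hline
Hidden dimension expansion & $h\to\hat h$; old $g$ times $(h/\hat h)^{1/2}$ & new columns of $\mathrm{I}$, $\mathbf{P}$ and all $\W^O$, $\W^{l2}$, $\mathbf{b}^{l2}$ & new columns of $W$ & $\hat{\mathrm{I}}_n=[\mathrm{I}_n\ \ 0]$ for all $n\le N+1$; $\hat{\mathrm{O}}=\mathrm{O}$\\ \hline
Layer addition & $N\to N+1$, at any position & $\W^O$, $\W^{l2}$, $\mathbf{b}^{l2}$ of the new layer & new rows of $W$ & the new layer is the identity\\ \hline
\end{tabular}
\caption{Theorems 3.1--3.6 of \citet{gm}, in order. Added parameters not listed in the third column are arbitrary.}
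\label{table:summary}
\end{table}

\subsection{Joint expansion}

\begin{definition}[Joint expansion]\label{def:joint}
A \emph{joint expansion} adds any number of layers (at any positions), heads, neurons, value coordinates, key/query coordinates and hidden coordinates. The input gains one column for each added hidden coordinate. Indices inherited from the original model keep their labels and are called \emph{old}; the others are \emph{new}. Every entry of $W,\gamma,\beta,U,Q,K,\W^{out}$ whose indices are all old keeps its value.
\end{definition}

Keeping $\gamma$ and $K$ fixed means multiplying the old entries of $g$ by $(h/\hat h)^{1/2}$ and those of $\W^K_e$ by $(\hat k/k)^{1/2}$. These are the two rescalings in Table \ref{table:summary}.

\begin{theorem}[Function preserving joint expansion]\label{thm:joint}
Suppose that a joint expansion satisfies
\begin{align}
\hat W_{ra}&=0\quad\text{whenever $r$ or $a$ is new},\tag{W}\label{c:W}\\
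\hat K^e_{bc}&=0\quad\text{whenever $e,b$ are old and $c$ is new}.\tag{K}\label{c:K}
\end{align}
Then, whatever the values of the other added parameters:
\begin{enumerate}
\item[(i)] $\hat{\mathrm{O}}=\mathrm{O}$, and the stream arriving at each old $t$, including $t=out$, is the original stream followed by zero columns.
\item[(ii)] For every old component $\mathrm{C}$ and every $\mathrm{Z}\in\mathbb{R}^{s\times h}$, we have $\hat{\mathrm{C}}([\mathrm{Z}\ \ 0])=[\mathrm{C}(\mathrm{Z})\ \ 0]$, and the old features are the same on both sides. Every new component is identically zero.
\end{enumerate}
\end{theorem}

Informally: padding the write matrix with zeros, and the old keys with zero columns, leaves the whole original computation intact.

The proof is in Appendix \ref{app:joint}.

\subsection{The six transformations}

Each line of Table \ref{table:summary} is a joint expansion, and its fourth column shows that \eqref{c:W} and \eqref{c:K} hold. The conclusion for the hidden dimension is part (i) of Theorem \ref{thm:joint}.\footnote{We follow the statement of Theorem 3.5 of \citet{gm}, where the new input columns are zero and the new entries of $g$ are free. Their summary table lists $g$ in place of the input.} The other five conclusions are part (ii) with $\hat h=h$, since the columns of $\mathrm{H}_e$ are features and a layer with two zero components is the identity.

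Definition \ref{def:joint} allows an expansion to affect only selected layers or heads. Its result is again a model of the form in Section \ref{sec:arch}, and the theorem assumes nothing about the original parameters. The transformations can therefore be composed in any order and applied at any point in training.

\subsection{Minimality of the constraints}

\citet{gm} describe their constraints as minimal, although their theorems assert only sufficiency. For completeness we give that description a precise meaning. Nothing above depends on it.

\begin{theorem}[No constraint can be dropped]\label{thm:min}
Let $\sigma=\mathrm{ReLU}$ and $s\ge2$, and fix positive original and expanded sizes. If any one scalar equation in \eqref{c:W} or \eqref{c:K} is omitted, then some model, input and joint expansion satisfy all the others and have $\hat{\mathrm{O}}\ne\mathrm{O}$.
\end{theorem}

Informally: every prescribed zero is needed for some model. Different sufficient constraints do exist; for example, queries can take the role of keys.

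The proof is in Appendix \ref{app:min}.

\section{Related work}

Function preserving growth goes back at least to Net2Net \citep{net2net} and network morphism \citep{morphism}. The closest work is \citet{gm}, whose results we reprove. \citet{msg} preserve the function by masking new units, treating each type of module in turn. LEMON \citep{lemon} propagates an expansion pattern through the modules, with separate operators for width and depth; its Proposition 4 covers zero padding for RMSNorm. Both also treat LayerNorm, which lies outside the theorems considered here. Short direct proofs of individual cases appear in \citet[Section 21.2]{freytes} for added neurons and heads, and in \citet[Theorem 1]{khemais} for an added layer. SliceGPT \citep{slicegpt} absorbs the factor $\sqrt h$ into the weights, as we do, and proves invariance under a square orthogonal change of the hidden basis by following it through each module. A rectangular version of that argument would address the hidden dimension, leaving the other five to be checked.

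The residual stream as a sum of contributions, and attention scores as a bilinear form, are from \citet{elhage}. \citet{geva} read an MLP as a weighted sum of the rows of its second matrix. Removing zero groups of parameters without affecting the output is familiar from pruning \citep{oto}. What we add is the observation that, with a single write matrix, one such removal proves all six theorems. No block-matrix identities are needed, and depth is not a separate case. The vanishing of the new hidden coordinates, which the original proof obtains by its longest induction, is read directly from Equation \ref{eq:x}.

\section{Conclusion}

In suitable parameters, the six sizes of a transformer are only ranges of indices. The constraints of Gesmundo and Maile put a zero factor in every term that an expansion adds to an existing sum. This one fact gives function preservation for each transformation and for every combination of them.

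\appendix
\section{Proofs}

All symbols below refer to the expanded model, with hats omitted.

\subsection{Joint expansion}\label{app:joint}

\begin{proof}
If $a$ is new, column $a$ of $W$ is zero. Hence, at every depth, $x^t_a=0$ by Equation \ref{eq:x} and $z^t_a=0$ by Equation \ref{eq:z}.

Take any instance of Equations \ref{eq:x}--\ref{eq:o} whose left side has only old indices. Its component $t$ and head $e$, if it has them, are then old. Every summand with a new index has a zero factor:
\begin{center}
\begin{tabular}{ll}
$r$ is new: & $W_{ra}=0$, by \eqref{c:W};\\
$a$ or $b$ is new: & the $x$ or $z$ with that index is zero;\\
$a,b$ are old and $c$ is new: & $K^e_{bc}=0$, by \eqref{c:K}.
\end{tabular}
\end{center}
Delete these summands. By Definition \ref{def:joint}, what remains is the corresponding equation of the original model. So the old $x$, $z$, $f$ and the output are computed in both models by the same recursion from the same constant features, and they coincide. This proves (i).

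For (ii), let the $z^t_a$ be the columns of $[\mathrm{Z}\ \ 0]$. The same deletion in Equations \ref{eq:neuron} and \ref{eq:head} shows that the old features are unchanged. Column $a$ of any component's output is $\sum_r W_{ra}f_r$, summed over that component's rows, and by \eqref{c:W} only the terms with $r$ and $a$ both old survive. A new component has no such terms, whatever its input.
\end{proof}

\subsection{Minimality of the constraints}\label{app:min}

\begin{proof}
Give the unconstrained entry the value $\lambda$. The original model is obtained by restricting to old indices, so it does not involve $\lambda$. It suffices to choose the remaining entries, subject to the other constraints, so that the expanded output depends on $\lambda$. Take all $\gamma^t_a=1$, and let every entry not mentioned be zero.

If the entry is $W_{ra}$, let the first column of $\mathrm{I}+\mathbf{P}$ be $\one$, and set $\W^{out}_{a1}=1$. Either $f_r$ is a nonzero constant, or setting $U_{1r}=1$ makes $f_r=\one$. The first output column is a constant plus $\lambda f_r$.

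If the entry is $K^e_{bc}$, let column $b$ of $\mathrm{I}+\mathbf{P}$ be $u=(1,-1,\dots,-1)^\top$. Choose an old feature $r$ of head $e$, and set $Q^e_{bc}=U_{br}=W_{rb}=\W^{out}_{b1}=1$. The first output column is $u+\mathrm{Softmax}(\lambda uu^\top)u$. Its first entry is $2/(1+(s-1)\exp(-2\lambda))$, which is strictly increasing in $\lambda$.
\end{proof}

\end{document}
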